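# The oracle complexity of inexact stabilized Benders' decomposition with bounded cuts

Claude

*Autonomous unpublished manuscript*

### on the binary cube and for chance constraints with equiprobable scenarios

**Abstract** We study how many subproblems must be solved to minimize an oracle-provided convex function over a binary set when the cuts have bounded slopes. The answer depends on the *margin* θ, the difference between the optimality gap to be certified and the accuracy of the oracle, relative to the slope bound. On $\{0,1\}^m$, with slopes bounded in $\ell_q$ and $8/m\le\theta\le1/2$, it is $2^{m-\Theta(\theta m\min\{q,\log(1/\theta)\})}$ up to constant factors. For big-M chance-constrained problems that discard $k\le m/4$ of $m$ equiprobable scenarios, with slopes bounded in $\ell_1$ and $k/m\le\theta\le1$, it is $(\Theta(1/\theta))^k$. The lower bounds hold for all randomized methods, even with fractional queries. The upper bounds are attained by the unstabilized cutting-plane method. In these two settings, therefore, no stabilization is worth more in the worst case than absolute constant factors in the margin and in the number of calls.

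**Keywords** Benders' decomposition · oracle complexity · stabilization · inexact oracles · chance-constrained problems

**Mathematics Subject Classification** 90C11 · 90C15 · 90C25 · 90C60

## 1 Introduction

Generalized Benders' decomposition [8] reduces a mixed-binary convex program to the minimization of a convex value function over a set $Z\subseteq\{0,1\}^m$, which is then carried out by the Cutting-Plane Method (CPM) [10]. Van Ackooij, Frangioni and de Oliveira [1] proposed to accelerate this process by combining inexact subproblem solution with trust-region or level stabilization. They proved finite convergence under very weak conditions. Their proofs rest on the finiteness of $Z$, and so leave open how much these devices, or any others, can save over enumeration. We answer this question, up to constants, for cuts with bounded slopes over two sets: the whole cube, and the cardinality-constrained set of their application.

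In the continuous Euclidean setting, stabilization changes the worst case radically. At a fixed tolerance the CPM can need exponentially many iterations in the dimension [13, §3.3], whereas the level method has a dimension-free bound [11]. With $m$ integer variables, $\Omega(2^m)$ oracle calls are necessary in general, and centerpoint methods nearly match the known lower bounds [4, 5, 6]. Exponential examples for outer approximation are also known [9]. However, the instances of [5] are required to be Lipschitz only in the continuous variables. These results therefore do not say what a positive tolerance buys when the cuts are bounded in the binary ones.

Routine arguments leave a gap here. Let θ be the normalized margin, and measure slopes in the Euclidean norm. The Cauchy–Schwarz step in [1, Theorem 1] separates the iterates by Hamming distance $\theta^2m$, which reduces the exponent $m$ by order $\theta^2m\log(1/\theta)$. Hiding the optimum at a random vertex shows that the reduction is at most of order $\theta m\log(1/\theta)$. We prove that the correct order is $\theta m$, and we determine it for every $\ell_q$ norm. For the chance-constrained master set the law is different, but again the CPM attains it. We are not aware of earlier matching bounds in either setting.

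The main work lies in the lower bounds. We construct large sets of candidate optima with the following property: at each distance scale, the candidates near an arbitrary point $z$ differ from it largely within one small set of coordinates. A single bounded cut that emphasizes these sets then reveals almost nothing.

Several ingredients are borrowed. We use the random partitions of [7, 12] and the idea of error-locating codes [14]. The counting in our upper bounds adapts arguments of Alon and Holzman [2] for focal families, and our sets are weighted relatives of their families without near-sunflowers.

Section 2 fixes the model and reduces both kinds of bounds to combinatorial questions. Section 3 treats the cube and Section 4 treats chance constraints. Section 5 draws the consequences for stabilization, and Section 6 concludes.

## 2 Benders' decomposition with bounded cuts

We consider
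$$v^*=\min\{v(z):z\in Z\},\qquad Z\subseteq\{0,1\}^m,$$
where $v$ is convex and finite on $[0,1]^m$, so that no feasibility cuts arise. Following [1], an oracle receives a point $z$, a target $\mathtt{tar}$ and an accuracy $\varepsilon'$. It returns $(\underline v,\bar v,w)$ with
$$\underline v\le v(z)\le\bar v,\qquad v(\cdot)\ge\underline v+\langle w,\cdot-z\rangle,\qquad \underline v\le\mathtt{tar}\ \Rightarrow\ \bar v-\underline v\le\varepsilon'. \tag{1}$$

We assume that all returned slopes lie in a known set $W$. After scaling $v$, this set is one of
$$W_q=\{w:\|w\|_q\le m^{1/q-1}\}\quad(1\le q\le\infty),\qquad W_-=\{w\le0:\|w\|_1\le1\}.$$
All of them are contained in $W_1$, so a cut varies by at most 1 over the cube. For instance, if the original cuts satisfy $\|w\|_2\le L$, tolerances are measured in units of $L\sqrt m$.

Fix a tolerance δ and an accuracy $0\le\varepsilon\le\delta$, and call $\theta=\delta-\varepsilon$ the *margin*. A *method* may query any points of $[0,1]^m$, with any targets and any accuracies $\varepsilon'\ge\varepsilon$. It may use randomness and unlimited computation, but it learns about $v$ only through (1). Like the algorithms of [1], it must return a point $z\in Z$ and a bound $v^{\rm low}$ with
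$$v(z)-\delta\le v^{\rm low}\le v^*. \tag{2}$$
Let $Q(\delta,\varepsilon)$ be the least $T$ such that some method, on every instance, makes at most $T$ calls and achieves (2) with probability at least $2/3$.

We write $V(a)=\sum_{i\le a}\binom mi$ for the size of a Hamming ball. For integers $n,a\ge0$ and real $x\ge a$ with $x>0$, we use the standard estimates
$$\sum_{i\le a}\binom ni\le\binom{n+a}{a}\le\big(e(1+n/x)\big)^x. \tag{3}$$

### 2.1 Upper bounds: chains

Let $\check v_i$ be the maximum of the cuts obtained before call $i$, with $\check v_1\equiv-\infty$. Let $v_i^{\rm up}=\min_{l\le i}\bar v^l$, with $v_0^{\rm up}=\infty$.

**Algorithm 1** Generic inexact cutting-plane scheme

> **Step 0.** (Initialization) Set $i\leftarrow1$.
>
> **Step 1.** (Stopping test) If $v^{\rm low}:=\min_Z\check v_i\ge v^{\rm up}_{i-1}-\delta$, return $v^{\rm low}$ and the point that gave $v^{\rm up}_{i-1}$.
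>
> **Step 2.** (Master) Choose any $z^i\in Z$ with $\check v_i(z^i)\le v^{\rm up}_{i-1}-\delta$.
>
> **Step 3.** (Oracle call) Query $z^i$ with accuracy at most ε and target at least $v^{\rm up}_{i-1}-\varepsilon$.
>
> **Step 4.** (Loop) Increase $i$ and go to Step 1.

The CPM takes for $z^i$ a minimizer of $\check v_i$ over $Z$.

For $\theta>0$, call $z^1,\dots,z^n\in Z$ a *θ-chain* if there are $w^1,\dots,w^n\in W$ with
$$\langle w^i,z^i-z^l\rangle\ge\theta\qquad\text{for all }i<l.$$
The points of a chain are distinct. Let $N(\theta)$ be the largest length of a θ-chain.

**Lemma 1** *Let $\theta>0$. If all cuts are kept and all calls obey Step 3, then the iterates that obey Step 2 form a θ-chain. In particular, Algorithm 1 makes at most $N(\theta)$ calls, and $Q(\delta,\varepsilon)\le N(\theta)$.*

*Proof* Every call gives $\underline v^i\ge v_i^{\rm up}-\varepsilon$. Indeed, either $\underline v^i$ exceeds the target, or $\underline v^i\ge\bar v^i-\varepsilon$. If $l>i$ and $z^l$ obeys Step 2, then
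$$v_i^{\rm up}-\varepsilon+\langle w^i,z^l-z^i\rangle\le\check v_l(z^l)\le v^{\rm up}_{l-1}-\delta\le v_i^{\rm up}-\delta.\qquad\square$$

*Remark 1* The lemma covers the three inexact algorithms of [1], provided that cuts are kept and the oracle parameters obey Step 3. Every iterate of their Algorithms 2 (unstabilized) and 4 (level) obeys Step 2. An iterate of their Algorithm 3 (trust region) can violate it only when the radius is increased. With integer radii that are never reduced, this adds at most $m$ calls.

### 2.2 Lower bounds: elusive sets

Call $C\subseteq Z$ *θ-elusive* if for every $z\in Z$ there is $w_z\in W$ such that
$$\langle w_z,z-y\rangle>\theta\qquad\text{for all but at most one }y\in C. \tag{4}$$
It is essential that $z$ ranges over all of $Z$, and not only over $C$. Let $E(\theta)$ be the largest size of a θ-elusive set.

**Lemma 2** *For $\theta=\delta-\varepsilon\ge0$ one has $Q(\delta,\varepsilon)\ge E(\theta)/3$. The bound already holds for maxima of finitely many affine functions with slopes in $W$.*

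*Proof* Let $C$ be θ-elusive. Let $\mathcal L$ consist of the constant $-\theta-1$ and the functions $\langle w_z,\cdot-z\rangle$ for $z\in Z$. Define
$$v_0=\max_{\ell\in\mathcal L}\ell,\qquad v_y=\max\{\ell\in\mathcal L:\ell(y)<-\theta\}\quad(y\in C).$$
Then $v_0\ge0$ on $Z$, while $v_y(y)<-\theta$. By (4), each $\ell\in\mathcal L$ is omitted from at most one $v_y$.

For each $x\in[0,1]^m$, fix $\ell_x\in\mathcal L$ with $\ell_x(x)=v_0(x)$. The *standard answer* at $x$ is $(v_0(x),\,v_0(x)+\varepsilon,\,\nabla\ell_x)$. For every target and every $\varepsilon'\ge\varepsilon$, it satisfies (1) for the function $v_0+\varepsilon$. It also satisfies (1) for every $v_y$ that retains $\ell_x$. Let the oracles give the standard answer in these cases. In the remaining cases they give the exact value and an active slope.

Run a method with at most $T$ calls on $v_0+\varepsilon$ and on $v_y$, using the same random bits and a uniformly random $y\in C$. The two runs differ with probability at most $T/|C|$. On the other hand, (2) requires $v^{\rm low}\ge-\theta$ in the first run and $v^{\rm low}<-\theta$ in the second. Both runs succeed with probability at least $1/3$, so $T/|C|\ge1/3$. □

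*Remark 2* For $\varepsilon=0$, merely finding a δ-optimal point is about as hard. A point $z\in Z$ is not δ-optimal for any $v_y$ that retains $\ell_z$. For a random $y$, a method with $T$ calls therefore succeeds with probability at most $(T+1)/|C|$.

## 3 The complexity over the cube

In this section $Z=\{0,1\}^m$ and $W=W_q$.

**Theorem 1** *Let $1\le q\le\infty$, $0<\theta\le1/2$ and $\kappa=\min\{q,\log_2(1/\theta)\}$. Then*

*i) $N(\theta)\le2^{\,m+1-\kappa\theta m/16}$ if $\theta m\ge8$;*

*ii) $E(\theta)\ge2^{\,m-400\kappa\theta m}$.*

*Hence, if $\theta=\delta-\varepsilon$ and $\theta m\ge8$,*
$$\tfrac13\,2^{\,m-400\kappa\theta m}\le Q(\delta,\varepsilon)\le2\cdot2^{\,m-\kappa\theta m/16}.$$

Throughout the proof we put $t=\theta m$.

### 3.1 Bounding the length of a chain

*Proof of Theorem 1 i)* Take a θ-chain of length $n$ and set $u^i_s=m|w^i_s|$. For every finite $r\in[1,q]$, the power mean inequality gives $\sum_s(u_s^i)^r\le m$.

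Let $B$ be a uniformly random set of $b$ coordinates, with $r$ and $b$ chosen below. Call $i$ *light* if $\sum_{s\in B}(u^i_s)^r\le2b$. By Markov's inequality we can fix $B$ so that at least $n/2$ indices are light.

Split the cube into $2^{m-b}$ fibers by fixing the coordinates outside $B$. Suppose that $i<l$ are light and that $z^i,z^l$ lie in one fiber, at Hamming distance $D$. The chain condition and Hölder's inequality give
$$t\le\sum_{s:\,z_s^i\ne z_s^l}u_s^i\le D^{1-1/r}(2b)^{1/r}. \tag{5}$$

If $\kappa\le2$, take $r=1$ and $b=\lceil t/2\rceil-1$. Then (5) is impossible, so each fiber has at most one light point. Since $t\ge8$, we get $n\le2^{m+2-t/2}\le2^{m+1-\kappa t/16}$.

If $\kappa>2$, take $r=\kappa$ and $b=\lfloor2^{\kappa-2}t\rfloor$, so that $2^{\kappa-3}t\le b\le m$. Now (5) yields $D\ge t/2$. Put $\rho=\lceil t/4\rceil-1\in[t/8,t/4)$. Within a fiber, the balls of radius ρ around the light points are disjoint. Each has at least
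$$(b/\rho)^\rho\ge2^{(\kappa-1)\rho}\ge2^{\kappa t/16}$$
points. Therefore $(n/2)\,2^{\kappa t/16}\le2^m$. □

### 3.2 Localizing the differences

A code that identifies τ errors exactly needs about $\log(m/\tau)$ bits of redundancy per error. The next lemma shows that confining half of the errors to $O(R)$ coordinates costs only $O(1+\log(m/R))$ bits per error, whatever word is received.

**Lemma 3** *Let $1\le\tau\le R\le m$ be integers. There is $D\subseteq\{0,1\}^m$ with*
$$|D|\ge2^m\left(\frac R{4m}\right)^{4\tau}$$
*and the following property. For every $z\in\{0,1\}^m$ there is a set $S(z)$ of at most $3R$ coordinates such that, for every $y\in D$ with $\|y-z\|_1\le\tau$, at least half of the coordinates in which $y$ and $z$ differ belong to $S(z)$.*

*Proof* We first assign centers. Order the cube uniformly at random, and let $U(y)$ be the first point within distance $R+2\tau$ of $y$. Keep $y$ if $\|y-U(y)\|_1\le R$. For $a\ge R$ one has $V(a+1)/V(a)\le(m+1)/(R+1)\le m/R$. Thus $y$ is kept with probability
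$$V(R)/V(R+2\tau)\ge(R/m)^{2\tau}.$$
Fix an order that keeps at least this fraction of the cube.

If two kept points $y,y'$ are within distance $2\tau$, then $U(y)$ and $U(y')$ are both within distance $R+2\tau$ of both points. Neither center can precede the other, so $U(y)=U(y')$.

Next we make certain block counts locally constant. Partition the coordinates into $n\le4\tau m/R$ blocks of size at most $\lfloor R/\tau\rfloor$. For a kept $y$, let $\phi(y)\in\mathbb Z^n$ count, block by block, the coordinates in which $y$ differs from $U(y)$. Separating positive and negative parts and using (3), an $\ell_1$ ball of radius $2\tau$ in $\mathbb Z^n$ has at most
$$\binom{2n+2\tau}{2\tau}\le(5em/R)^{2\tau}$$
points. With this many colors we can greedily color the count vectors so that distinct vectors within distance $2\tau$ get different colors. Let $D$ be a largest set of kept points whose count vectors share a color. As $5e\le16$, it has the required size.

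Now fix $z$. If no point of $D$ is within distance τ of $z$, let $S(z)=\emptyset$. Otherwise all such points have the same center $U$. Their count vectors are then within distance $2\tau$ of each other and share a color, so they all equal one vector φ.

Call a block *unbalanced* if the number of its coordinates in which $z$ differs from $U$ is not the one prescribed by φ. Each of the points $y$ under consideration differs from $z$ in every unbalanced block, so there are at most τ such blocks. Let $S(z)$ be their union together with $\{s:z_s\ne U_s\}$. Then $|S(z)|\le R+(R+\tau)\le3R$.

In an unbalanced block, all differences between $y$ and $z$ lie in $S(z)$. In a balanced block, there are as many coordinates with $y_s=U_s\ne z_s$ as with $z_s=U_s\ne y_s$, and those of the first kind lie in $S(z)$. □

### 3.3 Combining the scales

*Proof of Theorem 1 ii)* For each $z$ we choose weights $u\ge0$ with $\|u\|_q\le m^{1/q}$ and set $(w_z)_s=(2z_s-1)u_s/m$. Then $w_z\in W_q$, and the inequality in (4) reads
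$$\sum_{s:\,y_s\ne z_s}u_s>t. \tag{6}$$

Suppose first that $q>\log_2(1/\theta)$. Take $u\equiv1$ and a maximal code $C$ of minimum distance greater than $2t$. It is θ-elusive. By (3),
$$|C|\ge2^m/V(\lfloor2t\rfloor)\ge2^m(e/\theta)^{-2t}\ge2^{m-5\kappa t}.$$

Now suppose that $\kappa=q$. Put $\tau_j=\lfloor14t\,2^{-j}\rfloor$, and let $J$ be the first $j\ge1$ with $\tau_j=0$ or $\tau_j>m4^{-jq}$.

For $1\le j<J$, apply Lemma 3 with $\tau=\tau_j$ and $R=\lfloor m4^{-jq}\rfloor\ge m4^{-jq}/2$. This gives sets $D_j$ and $S_j(z)$ with $|S_j(z)|\le3m4^{-jq}$. Let $D_J$ be a maximal code of minimum distance greater than $2\tau_J$. For every $j\le J$,
$$2^{-m}|D_j|\ge(8\cdot4^{jq})^{-4\tau_j}.$$
For $j<J$ this is Lemma 3. For $j=J$ it is trivial if $\tau_J=0$, and otherwise follows from (3) and $m/\tau_J<4^{Jq}$.

The properties of each $D_j$ survive translation modulo 2. Translating the sets independently at random, we can therefore assume that $C=\bigcap_{j\le J}D_j$ has at least the product of their densities. Hence
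$$m-\log_2|C|\le\sum_{j\ge1}56t\,2^{-j}(2jq+3)=56t(4q+3)\le400qt.$$

Given $z$, define
$$u=\frac17\Big(\mathbf 1+\sum_{j=1}^{J-1}2^{j+1}\mathbf 1_{S_j(z)}\Big).$$
By the triangle inequality,
$$m^{-1/q}\|u\|_q\le\frac17\Big(1+\sum_{j\ge1}2^{j+1}\cdot3\cdot4^{-j}\Big)=1.$$
Let $y\in C$ be at distance $h$ from $z$. There are three cases.

- If $h>7t$, the first term of $u$ gives (6).
- If $14t\,2^{-j-1}<h\le14t\,2^{-j}$ for some $1\le j<J$, then $h\le\tau_j$. At least $h/2$ differences lie in $S_j(z)$, and they contribute at least $2^jh/7>t$.
- Otherwise $h\le\tau_J$, which holds for at most one $y\in D_J$.

Thus $C$ is θ-elusive. □

Two consequences deserve mention.

- For fixed finite $q$ and $\theta=t/m$, the best possible speed-up over enumeration is $2^{\Theta(t)}$, however large $m$ is. For $q=\infty$ it is $(m/t)^{\Theta(t)}$.
- If $0\le\theta<1/m$, the weights $u\equiv1$ show that the whole cube is elusive. The convergence theorems of [1] allow the accuracy to stay equal to the tolerance. Under that choice $\theta=0$, and every method needs $2^m/3$ calls in the worst case.

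## 4 Application to chance-constrained problems

Consider
$$\min\{f(x):\mathbb P[g(x,\xi)\le0]\ge1-k/m,\ x\in X\},$$
with convex data, compact $X$ and $m$ equiprobable scenarios $\xi^s$. The big-M reformulation of [1, §5], with constants $M^s_i\ge0$, has
$$v(z)=\min\{f(x):g_i(x,\xi^s)\le M_i^sz_s\ \ \forall i,s,\ \ x\in X\},\qquad Z=\{z\in\{0,1\}^m:\|z\|_1\le k\}.$$
Multipliers $\mu\ge0$ give the slope $w_s=-\sum_iM_i^s\mu_i^s\le0$.

These slopes are bounded under a Slater condition. Suppose that some $\bar x\in X$ and $\sigma>0$ satisfy $g_i(\bar x,\xi^s)\le-\sigma M_i^s$ for all $i,s$. The dual value of μ is then at most $f(\bar x)-\sigma\|w\|_1$. Every dual solution at least as good as $\mu=0$ therefore has $\|w\|_1\le(f(\bar x)-\min_Xf)/\sigma$.

Accordingly, in this section $Z$ is the set above and $W=W_-$. We identify binary vectors with sets, and write $\lambda=-w$ and $\lambda(A)=\sum_{s\in A}\lambda_s$.

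**Theorem 2** *Let $1\le k\le m/4$, $0<\theta\le1$, $t=\theta m$ and $d=\lfloor t/8\rfloor$. Then*

*i)* $\displaystyle N(\theta)\le4\binom mk\Big/\binom{k+d}{k}\le4\,(8/\theta)^k$;

*ii)* $\displaystyle E(\theta)\ge\binom mk\,(2ek/t)^{-32t}$ *if* $t\le k/8$;

*iii)* $E(\theta)\ge(2^{-26}/\theta)^k$ *if* $t\ge k/8$.

*In particular, $Q(\delta,\varepsilon)=(\Theta(1/\theta))^k$ when $\theta=\delta-\varepsilon\ge k/(8m)$.*

*Proof* i) Fix $r\le k$ and consider the members of a θ-chain that have size $r$. Let $A$ be a uniformly random set of size $r+d$. For each such member $z^i$, consider the event
$$z^i\subseteq A\quad\text{and}\quad\lambda^i(A\setminus z^i)<\theta.$$
These events are disjoint, because $i<l$ implies $\lambda^i(z^l\setminus z^i)\ge\theta$.

Given $z^i\subseteq A$, the mean of $\lambda^i(A\setminus z^i)$ is at most $d/(m-r)\le\theta/2$. By Markov's inequality, each event has probability at least $\frac12\binom{r+d}{r}/\binom mr$. So the chain has at most
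$$a_r=2\binom mr\Big/\binom{r+d}r$$
members of size $r$. Since $a_r/a_{r-1}=(m-r+1)/(r+d)\ge2$, its length is at most $2a_k$. Finally, $\binom mk/\binom{k+d}k\le(m/(d+1))^k\le(8/\theta)^k$.

ii) This part uses only $k\le m$. Let $J$ be the first $j\ge1$ with $4^jk\ge m$. For $1\le j\le J$, partition the scenarios as evenly as possible into $4^jk$ classes. For $j<J$ the classes have size at most $2m/(4^jk)$, and for $j=J$ they have size at most one. For a $k$-set $y$, let $\phi_j(y)$ count its elements in each class.

Put $x_j=16t\,2^{-j}\le k$. Call two distinct count vectors at scale $j$ *adjacent* if one arises from the other by moving at most $x_j$ units. Such a move is specified by the units removed and the multiset of classes that receive them. By (3), the number of vectors equal or adjacent to a given one is at most
$$(2ek/x_j)^{x_j}\,(2e4^jk/x_j)^{x_j}=\big(4^jek/(8t)\big)^{2x_j}.$$
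Color the count vectors properly with at most this many colors. Since $\sum_{j\ge1}2x_j=32t$ and $\sum_{j\ge1}2jx_j=64t$, the number of color combinations over all scales is at most $(2ek/t)^{32t}$. Let $C$ be a largest family of $k$-sets sharing one combination. It has the required size.

Fix $z\in Z$, and let $C_j=\{y\in C:|y\setminus z|\le x_j/2\}$. As $|z|\le k$, any $y,y'\in C_j$ satisfy $|y\setminus y'|\le x_j$. Their count vectors at scale $j$ are thus equal or adjacent. They share a color, so they are equal.

It follows that $|C_J|\le1$. For $j<J$, all members of $C_j$ lie in the same union $S_j$ of at most $k$ classes, and $|S_j|\le2m4^{-j}$. Let $S_0$ be the set of all scenarios, and put
$$\lambda=\frac1{4m}\sum_{j=0}^{J-1}2^j\,\mathbf 1_{S_j\setminus z}.$$
Then $\|\lambda\|_1\le1$ and $\lambda(z)=0$.

Set $C_0=C$. Any $y\in C\setminus C_J$ lies in $C_j\setminus C_{j+1}$ for some $0\le j<J$. Therefore
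$$\langle-\lambda,z-y\rangle=\lambda(y\setminus z)>\frac{2^j}{4m}\cdot\frac{x_{j+1}}2=\theta,$$
and $C$ is θ-elusive.

iii) The bound is trivial for $\theta>1/8$. Otherwise put $m'=\lfloor k/(8\theta)\rfloor$, so that $k\le m'\le m$ and $m'\ge k/(16\theta)$. Apply ii) to the first $m'$ scenarios with margin $k/(8m')\ge\theta$. Padding the slopes with zeros shows that the resulting family is θ-elusive in $Z$. Its size is at least
$$(m'/k)^k(16e)^{-4k}\ge(2^{-26}/\theta)^k.\qquad\square$$

The lower bounds apply to actual chance-constrained programs. Let $F$ be one of the functions used in Lemma 2. It is polyhedral and nonincreasing. Minimize $x_0$ over the polytope
$$X=\{(x_0,x):x\in[-1,1]^m,\ F(x)\le x_0\le F(-\mathbf 1)\},$$
subject to $\mathbb P[\langle\xi,x\rangle\le0]\ge1-k/m$, where ξ is uniform on the coordinate unit vectors. With $M=1$ the linking constraints are $x\le z$, and the Slater condition above holds at $x=-\mathbf 1$.

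The value function of this program is at least $F$ everywhere and equals $F$ on $[0,1]^m$. Every oracle answer for $F$ is therefore valid for it, with multipliers $\mu=-w$. Of course, the bound concerns methods that see the program only through (1).

## 5 The value of stabilization

### 5.1 At most a constant factor

**Theorem 3** *There is an absolute constant $K$ with the following property. Let either $Z=\{0,1\}^m$ and $W=W_q$, or $Z=\{z\in\{0,1\}^m:\|z\|_1\le k\}$ with $1\le k\le m/4$ and $W=W_-$. Then, whenever $\theta=\delta-\varepsilon>0$,*
$$N(K\theta)\le12\,Q(\delta,\varepsilon).$$

In particular, with an exact oracle, the unstabilized CPM at tolerance $K\delta$ makes at most twelve times as many calls as the best method needs in the worst case at tolerance δ.

*Proof* By Lemma 2 it suffices to show $N(K\theta)\le4E(\theta)$. We prove this with $K_0=2^{40}$ in place of $K$ for $\theta\le K_0^{-2}$. The general claim then holds with $K=K_0^2$, since $N$ is nonincreasing and equals 1 at margins above 1. Put $t=\theta m$.

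Consider first the cube. If $t<1$, then $E(\theta)=2^m$. If $t\ge1$, replacing θ by $K_0\theta$ reduces κ by at most a factor of two. Theorem 1 then gives
$$N(K_0\theta)\le2^{m+1-K_0\kappa t/32}\le2^{m-400\kappa t}\le E(\theta).$$

Consider now the second setting. If $t<1$, the weights $\lambda_s=1/m$ for $s\notin z$ show that the family of all $k$-sets is elusive, and Theorem 2 i) suffices. If $t\ge k/8$, compare parts i) and iii).

In the remaining case put $x=k/t\ge8$ and $d=\lfloor K_0t/8\rfloor\ge K_0t/16$. By parts i) and ii), we need $\binom{k+d}k\ge(2ex)^{32t}$. For $x\le2^{12}$,
$$\binom{k+d}k\ge(d/k)^k\ge2^{24xt}\ge(2ex)^{32t}.$$
For $x>2^{12}$, take $a=\lceil100t\rceil\le128t\le d$. Then
$$\binom{k+d}k\ge\binom{k+a}a\ge(x/128)^{100t}\ge(2ex)^{32t}.\qquad\square$$

### 5.2 A stabilization that gains a factor

We have not optimized $K$, but it cannot be taken equal to 1. To see this, we query a point that is central for the set of remaining candidates
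$$A_i=\{y\in\{0,1\}^m:\check v_i(y)<v^{\rm up}_{i-1}-\delta\}.$$
The rule is in the spirit of the centerpoint methods of [6], and the sign-flipping argument is modelled on Bang's lemma [3].

**Theorem 4** *Let $Z=\{0,1\}^m$, $W=W_q$, $0<\theta\le1/2$ and $\pi=\theta m/(m+1)$. Replace Step 2 of Algorithm 1 by the choice of a maximizer $z^i\in Z$ of*
$$\Phi(z)=\sum_{y\in A_i}\pi^{\|y-z\|_1}(1-\pi)^{m-\|y-z\|_1}.$$
*The resulting method stops after at most $2(m+1)^2(2-2\theta)^m$ calls.*

*Proof* The sets $A_i$ are nested, and the method stops when $A_i$ is empty. Let ν be the probability distribution on $A_i$ proportional to the terms of $\Phi(z^i)$. The average of Φ over the cube is $2^{-m}|A_i|$, so
$$\nu(y)\le(2-2\pi)^m/|A_i|\le e\,(2-2\theta)^m/|A_i|.$$

Let $p_s=\nu\{y:y_s\ne z_s^i\}$. Flipping coordinate $s$ of $z^i$ multiplies Φ by
$$p_s\frac{1-\pi}\pi+(1-p_s)\frac\pi{1-\pi}.$$
As $\pi<1/2$, this expression is strictly increasing in $p_s$, and it equals 1 at $p_s=\pi$. Maximality therefore gives $p_s\le\pi$.

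Since $\|w^i\|_1\le1$, the ν-mean of $\sum_s|w_s^i|\,|y_s-z_s^i|$ is at most π. By Markov's inequality, the points with $\langle w^i,z^i-y\rangle\le\theta$ have mass at least $1-\pi/\theta=1/(m+1)$. None of them belongs to $A_{i+1}$, because $\underline v^i\ge v_i^{\rm up}-\varepsilon$ as in Lemma 1.

Each call thus removes at least a fraction $1/\big(e(m+1)(2-2\theta)^m\big)$ of $A_i$. As $|A_1|=2^m$ and $e\ln2<2$, the bound follows. □

The theorem counts oracle calls only, and we make no claim about the cost of maximizing Φ. At $\theta=1/2$ it gives $O(m^2)$ calls, which the CPM does not guarantee.

*Example 1* Let $q=1$, $\varepsilon=0$, $0<\delta<1$ and $0<\eta<1-\delta$. Take a Gilbert–Varshamov code of relative distance $1-\eta$ over a fixed alphabet with more than $1/\eta$ letters, and encode each letter by a unit vector. This gives a family $\mathcal F$ of $2^{\Omega(m)}$ equal-sized subsets of $\{2,\dots,m\}$ with $|S\cap S'|\le\eta|S|$ for distinct members. Define
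$$v(z)=\max\Big\{1-z_1,\ \max_{S\in\mathcal F}\frac1{|S|}\sum_{s\in S}z_s-\eta\Big\}.$$
Started at $z=0$, the CPM obtains the cut $1-z_1$. From then on, every unvisited point $\mathbf 1_{\{1\}\cup S}$ minimizes the model with value 0, while its true value is $1-\eta>\delta$. With unfavorable tie-breaking, the CPM visits all of them. Together with Theorem 4 at $\theta=1/2$, this shows that Theorem 3 fails for every $K<2$. □

## 6 Conclusions and open questions

For bounded cuts, over the cube and over the chance-constrained master set with $k\le m/4$ equiprobable scenarios discarded, the finite convergence results of [1] can be sharpened to explicit bounds. It suffices to keep all cuts, to keep the target close to the incumbent value, and to keep the accuracy strictly below the tolerance. Up to constant factors in the margin and in the number of calls, no method improves on these bounds, even with randomization and fractional queries. Inexactness enters only through $\delta-\varepsilon$.

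These are worst-case statements with large constants, and the hard functions can have exponentially many pieces. They do not conflict with gains from stabilization on particular instances. They show that a proof of larger gains in these settings must use more than convexity and a bound on the slopes. The best constants in Theorems 1–3, and the extension to unequal scenario probabilities, remain open.
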